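# A Short Proof of the Regret Bound for Trial-and-Error Channel Allocation in Contextual Multi-player Bandit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Leshem, Niyato and Han proposed a decentralized trial-and-error algorithm for contextual multi-player bandits, with regret $O(M\log_2^{1+\delta}T)$ for $M$ players and $T$ rounds. Their proof rests on the resistance-tree analysis of Pradelski and Young and on a mixing-time Chernoff bound. We prove the bound for the same algorithm and schedule using only the inequalities of Hoeffding and Azuma. The main step estimates directly how long each matching is held between two visits to the state in which all players are discontent. We also make explicit three hypotheses that the original statement omits, and show by counterexamples that none can be dropped.

## I. Introduction

Low-power wireless links that share a spectrum must choose distinct channels without a coordinator. Channel quality varies among links and with the activity of the licensed users, and a link observes only the channel it uses. Wang, Leshem, Niyato and Han [1] model this situation as a contextual Multi-Player Multi-Armed Bandit (MP-MAB) game. Their algorithm alternates among estimating the channels, searching for an allocation by trial and error, and exploiting the result. Their main theorem bounds its regret by $O(M\log_2^{1+\delta}T)$.

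The difficulty is to show that the search spends most of its time at the best allocation. We obtain this from three observations. One discontent player can quickly make all the others discontent, so the search restarts repeatedly. To reach a matching after a restart, every player must win a lottery whose odds improve with the value of its arm. Finally, every matching is abandoned within $O(\epsilon^{-2})$ expected rounds, where $\epsilon$ is the experimentation rate, and an optimal matching does last that long.

Section II reviews earlier work. Sections III and IV describe the model and the algorithm. Section V contains the whole proof of the regret bound. Section VI treats ties and unobservable contexts and examines the hypotheses, and Section VII concludes.

## II. Related Work

### A. MP-MAB with Heterogeneous Rewards

Bistritz and Leshem [5] used three-phase epochs with a mood-based search in the non-contextual problem, and [1] extends this design to contexts with a different search rule. Our final summation over epochs is the one used in both papers. Other algorithms obtain better guarantees by encoding messages in collisions [6], [7]. Their analyses do not apply to the algorithm of [1].

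### B. Analysis of Trial-and-Error Learning

The search rule is due to Pradelski and Young [2]. They find the recurrence classes of the unperturbed chain, compute resistances between them, and minimize over spanning trees in order to apply Young's theorem [3]. Collision games lack the interdependence assumed in [2]. Therefore [1] adapts two lemmas of [2], imports four others, and passes to finite time through the Markov-chain Chernoff bound of [4]. Recent analyses of related rules also use resistance trees [8], [9], while [10] studies binary collision payoffs through an approximate chain.

Several ideas below come from this literature. The entry exponent $\sum_mF(\cdot)$ and the exit exponent $2$ are resistances computed in [2]. Charging each player for its last acceptance is a standard step in such computations; see [9, Appendix A]. Ellison [11] compares waiting times instead of trees, and Levine and Modica [12] develop related estimates. The martingale in Lemma 4 is the Poisson-equation device of Glynn and Ormoneit [13], of which Moulos [14] gives a hitting-time form.

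### C. Contribution

- We replace the theory of stochastic stability by one estimate on an excursion of the chain (Lemma 3). No trees, recurrence classes, stationary distributions or mixing times are needed. Suboptimal matchings are treated alike, whether or not they are equilibria.
- Our bounds are uniform over the estimated arm values, so a single $\epsilon$ serves all epochs.
- We show that the added hypotheses are needed. In particular, with tied optimal matchings the algorithm as printed can have linear regret.

## III. Problem Formulation

There are $M$ players and $L$ arms, with $2\le M\le L$, and a set $\mathcal X$ of $X$ contexts. The pairs $(x^t,\mathbf r^t)$ of a context and a reward matrix $\mathbf r^t\in[0,1]^{M\times L}$ are i.i.d. over rounds. Context $x$ has probability $p(x)>0$, and $\mu_{m,l}(x)=E[r_{m,l}\mid x]$. In round $t$, each player $m$ sees $x^t$ and pulls an arm $a_m^t$. It receives $v_m^t=r^t_{m,a_m^t}$ if it is alone on that arm, and $v_m^t=0$ otherwise.

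**Definition 1 (Tables and Gaps).** A *table* is an $M\times L$ matrix $u$. A *matching* is a vector $a=(a_1,\dots,a_M)$ of distinct arms, and its value is $V_u(a)=\sum_m u_{m,a_m}$. The *gap* of $u$ is the optimal value minus the largest value of a non-optimal matching, or $1$ if all matchings are optimal. The gap of $\mu(x)$ is denoted by $\Delta(x)$.

Moving a colliding player to a free arm never lowers the total reward. Hence a best policy plays an optimal matching in every context.

**Definition 2 (Regret).**
$$\Delta R_T=T\sum_{x}p(x)\max_aV_{\mu(x)}(a)-E\sum_{t=1}^T\sum_{m=1}^Mv_m^t .$$

## IV. The Epoch-Based Learning Algorithm

We restate the algorithm of [1]. Its parameters are $\epsilon,\xi\in(0,1)$ and two strictly decreasing affine functions $F,G$ with
$$0<F<\frac1{2M},\qquad 0<G<\frac12\qquad\text{on }[0,1].\tag{1}$$
Write $F(y)=F(0)-\alpha y$, and fix $b\in(1,3/2]$ such that (1) still holds on $[0,b]$.

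For each context, a player keeps a state $(o,\bar a,\bar u)$. Its *mood* $o$ is content ($C$), hopeful ($H$), watchful ($W$) or discontent ($D$). The other two entries are its *benchmark arm* and *benchmark payoff*.

**Algorithm 1 (Epoch $k$ at player $m$).**

1. *Exploration, $f(k)$ rounds.* Pull uniformly random arms. Let $\mu^k_{m,l}(x)$ be the mean of the nonzero rewards from arm $l$ in context $x$ over all exploration phases so far, or $0$ if there are none.
2. *Trial and error, $g(k)$ rounds.*
   - Set $\tilde\mu^k_{m,l}(x)=\mu^k_{m,l}(x)+\xi_{m,l}(x)/k$, with random offsets $\xi_{m,l}(x)\in[-\xi,\xi]$.
   - In each context $x$, start discontent if $k=1$, and in state $(C,a_m^{*,k-1}(x),0)$ otherwise. Set all counters $\nu_{m,x}(l)$ to zero.
   - In a round with context $x$, apply Algorithm 2 to the state for $x$, with table $\tilde\mu^k(x)$. If the player ends the round content and its payoff equals its benchmark payoff, add one to $\nu_{m,x}(l)$ for the pulled arm $l$.
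3. *Exploitation, $h(k)$ rounds.* In context $x$, pull $a_m^{*,k}(x)\in\arg\max_l\nu_{m,x}(l)$.

**Algorithm 2 (One round at player $m$ with table $u$).** A discontent player pulls a uniformly random arm. A content player *experiments* with probability $\epsilon$, pulling a uniformly random arm other than $\bar a$. In all other cases the player pulls $\bar a$. Its payoff on the pulled arm $l$ is $y=u_{m,l}$ if it is alone, and $y=0$ otherwise. To *accept* means to move to the state $(C,l,y)$.

- A discontent player with $y\ne0$ accepts with probability $\epsilon^{F(y)}$.
- An experimenting player with $y>\bar u$ accepts with probability $\epsilon^{G(y-\bar u)}$.
- A discontent or experimenting player that does not accept keeps its state.
- Every other player updates as follows.

| Mood | $y>\bar u$ | $y=\bar u$ | $y<\bar u$ |
|---|---|---|---|
| $C$ | $H$ | $C$ | $W$ |
| $H$ | $C$, and $\bar u\leftarrow y$ | $C$ | $W$ |
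| $W$ | $H$ | $C$ | $D$ |

Probabilities above $1$, which can arise only in finitely many early epochs, are read as $1$.

## V. Regret Analysis of Algorithm 1

We use the following hypotheses, in which $\eta\in(0,1]$ is the accuracy parameter of [1].

- **(A1)** Rewards are almost surely positive, so that a zero identifies a collision.
- **(A2)** Each $\mu(x)$ has a unique optimal matching $a^*(x)$.
- **(A3)** $\eta\le\sqrt{Lp(x)}\,\Delta(x)/M$ for every $x$.

These are not listed in [1, Theorem 1], but Proposition 1 shows that the theorem is false if any one of them is omitted. The exploration rule presupposes (A1). The proof in [1] assumes $\eta<\Delta(x)/(2M)$, which implies (A3) whenever $p(x)\ge1/(4L)$. That proof obtains uniqueness through offsets that do not decay, and Corollary 1 covers this version without (A2).

**Theorem 1 (Main Theorem).** *Assume (A1)–(A3). Let*
$$f(k)=c_1\ge\frac{16L(L+\eta/3)}{\eta^2},\qquad g(k)=\lceil c_2k^\delta\rceil,\qquad h(k)=2^k,$$
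*where $c_2>0$ and $\delta>1$. For every sufficiently small $\epsilon>0$ there is a constant $C_0$, independent of $T$, such that*
$$\Delta R_T\le M\left[c_2\log_2^{1+\delta}(T+2)+(c_1+1)\log_2(T+2)+C_0\right]=O(M\log_2^{1+\delta}T).\tag{2}$$

*Proof Sketch.* The first two phases contribute the logarithmic terms. It remains to show that their error probabilities are summable against $2^k$. Sections V-A and V-B supply the estimates, and Section V-C gives the formal proof.

The only outside results we use are the following.

**Fact 1 (Hoeffding [15]).** The mean of $n$ i.i.d. variables in $[0,1]$ exceeds its expectation by $s>0$ or more with probability at most $e^{-2ns^2}$. The same holds for the lower tail.

**Fact 2 (Azuma [16]).** A martingale with $Q_0=0$ and $|Q_t-Q_{t-1}|\le c$ satisfies $\Pr(Q_n\le-\lambda)\le e^{-\lambda^2/(2nc^2)}$ for $\lambda>0$.

### A. Error of the Exploration Phase

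By (A1), we can fix $\rho>0$ such that $\Pr(r_{m,l}\le4\rho\mid x)\le1/4$ for all $m,l,x$.

**Lemma 1.** *For all $m,l,x,k$ and $0<s\le1/2$,*
$$\Pr\left(|\mu^k_{m,l}(x)-\mu_{m,l}(x)|>s\ \text{ or }\ \mu^k_{m,l}(x)<\rho\right)\le3\exp\left(-\frac{c_1k\,p(x)s^2}{2L}\right).$$

*Proof.* Each of the $c_1k$ exploration rounds independently yields a sample for $(m,l,x)$ with probability
$$q=\frac{p(x)}L\left(1-\frac1L\right)^{M-1}\ge\frac{p(x)}{3L}.$$
Given their number $n$, the samples are i.i.d. with the law of $r_{m,l}$ given $x$. By Fact 1, except with probability $3e^{-2ns^2}$, their mean is within $s$ of $\mu_{m,l}(x)$ and at least a quarter of them exceed $4\rho$. The latter makes the mean at least $\rho$. The bound is trivially valid for $n=0$. Averaging over the binomial variable $n$ gives $3\bigl(1-q(1-e^{-2s^2})\bigr)^{c_1k}$, and $1-e^{-2s^2}\ge3s^2/2$. ∎

### B. Error of the Trial-and-Error Phase

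Fix a table $u$ with entries in $(0,b]$, and let $Z_t$ be the joint state after $t$ rounds of Algorithm 2. Take $\epsilon$ so small that $\epsilon^{F(b)}\le1/2$, which also gives $\epsilon\le1/2$. In this subsection, implied constants depend on neither $u$ nor $\epsilon$.

The benchmarks of a discontent player are never used, so we discard them. There is then a single all-discontent state $\mathcal D$. Let
$$\tau=\min\{t\ge1:Z_t=\mathcal D\}.$$

The rules and the initialization give three properties of a player that is not discontent. Its benchmark payoff is $0$ or $u_{m,\bar a}$. It can be hopeful only if that payoff is $0$. Its benchmark payoff never decreases until it becomes discontent. We consider only states with the first two properties.

Call a state *regular* if all its benchmark payoffs are positive. Zero benchmarks come only from the initialization, so regular states lead only to regular states. A regular state is *calm* if nobody is discontent and the benchmark arms form a matching. The other regular states, including $\mathcal D$, are *agitated*.

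**Lemma 2 (Restarts).** *Let $\kappa=(2^ML)^{-2M}$.*

*(a) From an agitated state, $\Pr(\tau\le2M)\ge\kappa$.*

*(b) From a regular state, $E\tau=O(\epsilon^{-2})$.*

*(c) From any state, $E\tau\le B$, where $B$ depends on $\epsilon$ but not on $u$.*

*Proof.* Call a round *quiet* if nobody experiments or accepts. Whatever arms the discontent players pull, a round is quiet with probability at least $2^{-M}$.

(a) If nobody is discontent, two players share a benchmark arm, and at most two quiet rounds make one of them discontent. Now let a discontent player pull the benchmark arm of each non-discontent player twice in succession, in quiet rounds. Two consecutive collisions make that player discontent. We reach $\mathcal D$ in at most $2M$ prescribed rounds, each of conditional probability at least $2^{-M}/L$.

(b) From a calm state, one quiet round makes everybody content. If player 1 then experiments twice on player 2's arm while nobody else experiments, player 2 becomes discontent. With (a), every regular state therefore has $\Pr(\tau\le2M+3)\ge\kappa2^{-3M}(\epsilon/L)^2$. Repeating the attempt gives (b).

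(c) A player ends a round hopeful or watchful only after pulling its benchmark arm. Hence the joint action of the first round can be repeated in the second. If it is, the payoffs repeat, and by the rules everybody is then content or discontent. Any joint action is now possible. Let a fixed matching be played twice, with all possible acceptances. A player with benchmark payoff $0$ either accepts a positive payoff or acquires one through $C\to H\to C$.

Each prescribed arm has probability at least $\epsilon/L$, and each acceptance at least $\epsilon$. So from any state, four rounds lead to a regular state with probability at least $(\epsilon^2/L)^{3M}$. Repeat the attempt and apply (b). ∎

For a matching $a$, an *$a$-round* is a round that starts in a calm state with benchmark arms $a$ and in which nobody experiments. In such a round every player $m$ increments its counter for $a_m$. Define
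$$\theta_a=\frac{E_{\mathcal D}[\text{number of $a$-rounds among rounds }1,\dots,\tau]}{E_{\mathcal D}\,\tau}.$$
The next lemma is the core of the proof.

**Lemma 3 (Selection).** *Fix $d>0$. As $\epsilon\to0$, the sum of $\theta_a$ over the optimal matchings of $u$ tends to $1$, uniformly over tables with entries in $(0,b]$ and gap at least $d$.*

*Proof.* Start at $\mathcal D$. Let $N$ be the number of times $0\le t<\tau$ at which $Z_t$ is agitated. Let $S_a$ be the expected number of times $0\le t<\tau$ at which $Z_t$ is calm with benchmark arms $a$. Then
$$E\tau=EN+\sum_aS_a,\qquad \theta_a\ge(1-\epsilon)^M\frac{S_a}{E\tau}.\tag{3}$$
Put
$$\varphi(a)=\sum_mF(u_{m,a_m})=MF(0)-\alpha V_u(a)\in(0,1/2).$$

*Step 1: agitated states take little time.* Apply Lemma 2(a) at the agitated times numbered $1,\,2M+1,\,4M+1,\dots$. This gives
$$\Pr(N>2Mj)\le(1-\kappa)^j,\qquad\text{so}\qquad EN=O(1).\tag{4}$$

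*Step 2: an upper bound for every matching.* Draw independent uniform variables $U_{m,j}\in[0,1]$ in advance. In the $j$-th round that starts in an agitated state, let a discontent player $m$ with payoff $y>0$ accept exactly when $U_{m,j}\le\epsilon^{F(y)}$. This realizes the law of Algorithm 2.

Suppose that a calm state with benchmark arms $a$ is reached before $\tau$. Consider the last time before then at which player $m$ left the mood $D$. Its benchmark payoff has not decreased since, so it accepted a payoff $y\le u_{m,a_m}$. As $F$ is decreasing, every player $m$ thus has some $j\le N$ with $U_{m,j}\le\epsilon^{F(u_{m,a_m})}$. The variables of different players are independent, so for every integer $n\ge1$,
$$\Pr(\text{such a state is reached before }\tau)\le\Pr(N>n)+n^M\epsilon^{\varphi(a)}.$$
Take $n=2M\lceil\kappa^{-1}\ln(1/\epsilon)\rceil$. By (4), the first term is at most $\epsilon\le\epsilon^{\varphi(a)}$. Once such a state is reached, the expected time left until $\tau$ is $O(\epsilon^{-2})$ by Lemma 2(b). Hence
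$$S_a=O\left(\epsilon^{\varphi(a)-2}\ln^M(1/\epsilon)\right).\tag{5}$$

*Step 3: a lower bound for an optimal matching.* Let $a$ be optimal, and let $z_a$ be the calm state with benchmark arms $a$ and all players content. The first round leads from $\mathcal D$ to $z_a$ with probability $L^{-M}\epsilon^{\varphi(a)}$.

At $z_a$, a round without experiments changes nothing. A lone experiment on a free arm changes nothing either, because an improvement would contradict the optimality of $a$. A lone experiment on an occupied arm makes the occupant watchful, and a following round without experiments restores $z_a$. So the chain returns to $z_a$ before $\tau$ unless two experiments occur within the next two rounds. That has probability at most $\binom{2M}2\epsilon^2\le2M^2\epsilon^2$. Counting visits to $z_a$ gives
$$S_a\ge\frac{\epsilon^{\varphi(a)-2}}{2M^2L^M}.\tag{6}$$

For a non-optimal matching, $\varphi$ exceeds its minimum by at least $\alpha d$. By (4)–(6),
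$$\frac{EN+\sum_{a\text{ non-optimal}}S_a}{\sum_{a\text{ optimal}}S_a}=O\left(\epsilon^{3/2}+\epsilon^{\alpha d}\ln^M(1/\epsilon)\right)\longrightarrow0,$$
and (3) finishes the proof. ∎

**Lemma 4 (Concentration).** *For any initial state, matching $a$, $n\ge0$ and $0<s\le1$, the number $A_n$ of $a$-rounds among the first $n$ rounds satisfies*
$$\Pr\bigl(A_n\le(\theta_a-s)n\bigr)\le2\exp\left(-\frac{s^2n}{72B^2}\right).$$

*Proof.* Let $w(z)=E_z[A_\tau-\theta_a\tau]$. Then $|w|\le B$ by Lemma 2(c), and $w(\mathcal D)=0$ by the definition of $\theta_a$. Conditioning on the first round therefore gives $w(z)=E_z[A_1-\theta_a+w(Z_1)]$ for every $z$. Thus
$$Q_n=A_n-\theta_an+w(Z_n)-w(Z_0)$$
is a martingale with increments bounded by $1+2B\le3B$. If $sn\ge4B$, the event in question implies $Q_n\le-sn/2$, and Fact 2 applies. If $sn<4B$, the claimed bound exceeds $1$. ∎

### C. Completion of the Regret Bound

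*Proof of Theorem 1.* Apply Lemma 1 in context $x$ with $s=\Delta(x)/(3M)$. By (A3),
$$c_1\ge\frac{16L^2}{\eta^2}\ge\frac{16L}{9p(x)s^2}.$$
Hence, except with probability
$$P_e^k=3MLXe^{-8k/9},$$
every estimate in epoch $k$ lies in $[\rho,1]$ and is within $\Delta(x)/(3M)$ of its true value. Suppose this holds, and let $k\ge k_0$, where
$$\xi/k_0<\min\left\{\rho,\ b-1,\ \min_x\frac{\Delta(x)}{24M}\right\}.$$
Then $\tilde\mu^k(x)$ has entries in $(0,b]$, and it gives each matching a value within $3\Delta(x)/8$ of the true one. Its unique optimal matching is therefore $a^*(x)$, and its gap is at least $d=\min_x\Delta(x)/4$. By Lemma 3, for every sufficiently small $\epsilon$ we have $\theta_{a^*(x)}\ge3/4$ for all such tables at once. Fix such an $\epsilon$.

Condition on the history up to the start of the trial-and-error phase, including the offsets, and on the contexts of that phase. The states for context $x$ then follow the chain of Section V-B for $n_x$ rounds, where $n_x$ counts the occurrences of $x$. If more than half of these are $a^*(x)$-rounds, the largest counter of each player $m$ is that of $a_m^*(x)$. By Lemma 4 with $s=1/4$, this fails with probability at most $2e^{-\gamma n_x}$, where $\gamma=1/(1152B^2)$.

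The variable $n_x$ is binomial with parameters $g(k)$ and $p(x)$, independently of the earlier history. Averaging over it and summing over $x$ bounds the probability of a failure in this phase by
$$P_l^k=2\sum_x\exp\left(-p(x)(1-e^{-\gamma})c_2k^\delta\right).$$

Each round has expected regret between $0$ and $M$. The exploitation phase has none if both earlier phases succeed. So epoch $k\ge k_0$ contributes at most
$$M(c_1+1+c_2k^\delta)+M2^k(P_e^k+P_l^k).$$
Since $8/9>\ln2$ and $\delta>1$, the constant $C_0=2^{k_0}+\sum_k2^k(P_e^k+P_l^k)$ is finite. Its first term accounts for exploitation before epoch $k_0$. If $K$ epochs begin within $T$ rounds, then $2^K-2\le T$. Summing over $k\le K\le\log_2(T+2)$ gives (2). ∎

## VI. Adaptations and the Role of the Hypotheses

### A. Unobservable Contexts and Tied Matchings

When contexts are hidden, [1] measures regret against the best fixed matching. This is Theorem 1 with $X=1$ and the marginal reward distributions.

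The discussion of ties in [1, Section V-B] uses offsets that are not divided by $k$. Our proof covers that rule.

**Corollary 1.** *Assume (A1). Let the offsets be drawn once, independently and uniformly from $[-\xi,\xi]$, and used without the factor $1/k$, where $\xi<\min\{\rho,\,b-1,\,\min_x\Delta(x)/(2M)\}$. Put $\mu'_{m,l}(x)=\mu_{m,l}(x)+\xi_{m,l}(x)$. Conditionally on almost every draw, Theorem 1 holds without (A2), with the gaps of $\mu'(x)$ in (A3). The threshold for $\epsilon$ and the constant $C_0$ depend on the draw.*

*Proof.* Almost surely, distinct matchings have distinct values under $\mu'(x)$. Each value moves by less than $\Delta(x)/2$, so the unique optimum of $\mu'(x)$ is also optimal for $\mu(x)$. Let $\Delta'(x)\le Mb$ be the gap of $\mu'(x)$, and use Lemma 1 with $s=\Delta'(x)/(3M)\le1/2$. Except with probability $P_e^k$, each table $\tilde\mu^k(x)$ has entries in $(0,b]$, the same optimum as $\mu'(x)$, and gap at least $\Delta'(x)/3$. The rest of Section V-C is unchanged. ∎

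### B. Necessity of the Hypotheses

The following proposition is not used in the proof of Theorem 1.

**Proposition 1.** *Theorem 1 becomes false if any one of (A1), (A2), (A3) is omitted.*

*Proof.* Let $u^\circ$ be the $2\times2$ table with $1$ on the diagonal and $1/2$ elsewhere.

*Without (A1).* Take one context and rewards $u^\circ$, except that each diagonal reward is replaced by $0$ with probability $3/4$. Zeros are discarded, so the estimates eventually equal $u^\circ$. For small $\epsilon$, Lemmas 3 and 4 show that the diagonal is exploited with probability tending to $1$. Its true value is $1/2$, against an optimum of $1$, so the regret is linear.

*Without (A2).* Take one context, $M=L=4$, and deterministic rewards
$$\mu=\begin{pmatrix}.8&.2&.4&.6\\ .8&.2&.4&.6\\ .2&.8&.4&.6\\ .2&.8&.4&.6\end{pmatrix}.$$
The eight optimal matchings give arm 1 to player 1 or 2, and arm 2 to player 3 or 4. The table is invariant under three operations: swapping players 1 and 2, swapping players 3 and 4, and swapping these two pairs together with arms 1 and 2. These symmetries act transitively on the eight matchings, which therefore have equal $\theta_a$. By Lemma 3, the common value exceeds $0.12$ for every small $\epsilon$. Fix such an $\epsilon$.

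The entries in each row are distinct and positive, so the comparisons in Algorithm 2 have the same outcomes for all tables near $\mu$. Label regular states by moods and benchmark arms. The transition probabilities are then continuous at $\mu$. So is $\theta_a$, whose numerator and denominator solve nonsingular finite linear systems.

Almost surely $\tilde\mu^k\to\mu$. By Lemma 4, with probability tending to $1$, the $a$-rounds of each optimal $a$ fill more than $11\%$ of the $k$-th trial-and-error phase. Player 1 uses arm 1 in four of the eight matchings, and any other given arm in at most two. Its counter for arm 1 thus exceeds $0.44g(k)$, while every other counter is below $0.34g(k)$. The same holds for player 2. Both players exploit arm 1 and collide, so the regret is linear.

*Without (A3).* Given $c_1$, take two contexts, one of which, $x_0$, has probability $p$ with $(1-p)^{c_1}>1/2$. Compare two instances with deterministic rewards. The first has table $u^\circ$ in both contexts, and the second has its columns swapped in $x_0$. All gaps equal $1$.

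With probability $(1-p)^{c_1k}$, context $x_0$ is absent from the first $k$ exploration phases. The algorithm then behaves identically on both instances through epoch $k$, because its other phases use only collisions. Its choice in $x_0$ is wrong for at least one instance. The two regrets at the end of epoch $k$ therefore sum to at least $p\,[2(1-p)^{c_1}]^k$. Since $T=O(2^k)$ at that time, this grows as a positive power of $T$, for every $\epsilon$. ∎

## VII. Conclusion

We have given a self-contained proof of the $O(M\log_2^{1+\delta}T)$ regret bound for the algorithm of [1]. Between two restarts of the search, a matching $a$ is held for $O(\epsilon^{\varphi(a)-2}\ln^M(1/\epsilon))$ expected rounds, and an optimal matching attains this order up to the logarithmic factor. Since $\varphi$ decreases with the total reward, the optimum dominates. One martingale then turns this comparison into the error bound required by the epoch schedule.
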